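# Sharp KŁ Thresholds for the Iterates of Proximal Gradient with Momentum in Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The APGnc method compares two function values at each iteration to choose between a plain proximal gradient step and Nesterov's step. On a convex problem, the iterates converge if the same option is always taken. We ask whether they still converge when the algorithm chooses, and show that they need not. On an explicit convex semi-algebraic problem in $\mathbb R^3$, APGnc decreases the objective at the rate $O(1/k^2)$ while its iterates cross a segment of minimizers infinitely often. We determine exactly which Kurdyka-Łojasiewicz (KŁ) exponents $\theta$ guarantee convergence on convex problems. For APGnc the condition is $\theta>1/4$. For the adaptive variant APGnc$^+$ it is $\theta=1$, so even superlinear convergence of the function values is insufficient. APGnc$^+$ also fails on a smooth convex piecewise cubic function of two variables on which APGnc always converges.

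## 1. Introduction

Consider the composite problem
$$\min_{\mathbf x\in\mathbb R^d}\ F(\mathbf x)=f(\mathbf x)+g(\mathbf x),\tag{P}$$
where $f$ is smooth and $g$ is handled through its proximal map. The accelerated proximal gradient (APG) method (Beck & Teboulle, 2009) does not decrease $F$ monotonically. APGnc (Yao et al., 2016; Li et al., 2017) restores monotonicity without a second proximal step: it discards any extrapolated point that fails to improve the objective. Li et al. (2017) also introduced APGnc$^+$, which adjusts the momentum according to the outcome of this test.

> **Algorithm 1: APGnc and APGnc$^+$**
>
> **Input:** $\mathbf y_1=\mathbf x_0$ and $\eta<1/L$. For APGnc$^+$, also $\beta_1,t\in(0,1)$.
>
> **For** $k=1,2,\dots$
>
> 1. $\mathbf x_k=\mathrm{prox}_{\eta g}(\mathbf y_k-\eta\nabla f(\mathbf y_k))$.
> 2. $\mathbf v_k=\mathbf x_k+\beta_k(\mathbf x_k-\mathbf x_{k-1})$.
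> 3. If $F(\mathbf v_k)<F(\mathbf x_k)$, *accept*: $\mathbf y_{k+1}=\mathbf v_k$. Otherwise *reject*: $\mathbf y_{k+1}=\mathbf x_k$.
>
> **APGnc:** $\beta_k=k/(k+3)$.
>
> **APGnc$^+$:** $\beta_{k+1}=\min\{\beta_k/t,1\}$ after an acceptance, and $\beta_{k+1}=t\beta_k$ after a rejection.

Li et al. proved that all limit points are critical and derived function value rates under the KŁ property. Their guarantees are the same for both momentum rules and do not include convergence of $\{\mathbf x_k\}$ itself.

For convex problems, one would expect convergence. Always rejecting gives the proximal gradient method, whose iterates converge. Always accepting with $\beta_k=k/(k+3)$ gives APG, whose iterates are now also known to converge. The purpose of this paper is to decide whether the test can produce a nonconvergent sequence from these two convergent methods.

### 1.1 Main Contributions

For APGnc, we construct a convex semi-algebraic problem with KŁ exponent $\theta=1/4$ on which the limit set is a segment, for every admissible stepsize and a suitable initial point. We complement it with a short proof that the iterates have finite length on every convex problem with $\theta>1/4$.

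For APGnc$^+$, we construct a convex counterexample for every $\theta<1$. The only exponent that guarantees convergence is therefore $\theta=1$, where the method terminates. For $\theta<1/2$, the counterexample can be taken smooth, separable and two-dimensional.

### 1.2 Comparison to Related Work

**Iterates of APG:** Convergence of the proximal gradient iterates is classical (Combettes & Wajs, 2005). Chambolle & Dossal (2015) treated APG with slightly reduced momentum. The critical schedule, which is $k/(k+3)$ up to an index shift, was settled by Jang & Ryu (2025) and by Boţ et al. (2025), who include the composite case. We show that adding the APGnc test invalidates this conclusion.

**Descent methods under KŁ:** Sufficient decrease and relative error conditions give finite length for every KŁ exponent (Attouch et al., 2013). In Algorithm 1, the guaranteed decrease controls $\|\mathbf x_k-\mathbf y_k\|$ rather than $\|\mathbf x_k-\mathbf x_{k-1}\|$. Yang & Min (2023) obtain convergence for a block relative of APGnc$^+$ by capping the momentum strictly below one. They also observe that the APGnc test can fail systematically on some problems. Our results concern the original rules, whose momentum approaches or reaches one.

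**Nonconvergent inertial dynamics:** Oscillation across a flat set of minimizers under weak damping appears in Cabot et al. (2009). The closest result we know is due to Morteza (2026). For the flow with damping $\alpha/s$ at time $s$ and each $\alpha<3$, he builds a smooth convex function, through infinitely many perturbations, with a segment as limit set. Our APGnc example is discrete, is given by one semi-algebraic formula, and has the damping $\alpha=3$ at which the unmodified method always converges.

## 2. Preliminaries and Assumptions

**Assumption 1.** The function $f$ is convex with $L$-Lipschitz gradient, $g$ is proper, closed and convex, $F$ has bounded sublevel sets, and $0<\eta<1/L$.

Write $S=\operatorname{argmin}F$, $F^*=\min F$, $r_k=F(\mathbf x_k)-F^*$ and $s_+=\max\{s,0\}$.

**Definition 1 (KŁ exponent).** $F$ has exponent $\theta\in(0,1]$ if there are $c,\lambda>0$ such that
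$$c\,\mathrm{dist}_{\partial F(\mathbf x)}(\mathbf 0)\ge(F(\mathbf x)-F^*)^{1-\theta}\quad\text{whenever }F^*<F(\mathbf x)<F^*+\lambda .$$

This is the convention of Li et al.; many authors call $1-\theta$ the exponent. An exponent $\theta$ implies every smaller one. Convexity gives $F(\mathbf x)-F^*\le\mathrm{dist}_{\partial F(\mathbf x)}(\mathbf 0)\,\mathrm{dist}_S(\mathbf x)$. Hence, as in Bolte et al. (2017), it suffices to verify on the same set that
$$\mathrm{dist}_S(\mathbf x)\le c\,(F(\mathbf x)-F^*)^\theta.\tag{1}$$

We use the following consequences of Li et al. (2017, Theorems 1 and 2 and their proofs), valid for both algorithms under Assumption 1 when $F$ has exponent $\theta$. All limit points lie in $S$, $r_k\downarrow0$, and
$$r_{k+1}^{2-2\theta}=O(r_k-r_{k+1})\quad\text{while }r_{k+1}>0.\tag{2}$$
Thus $r_k$ vanishes eventually if $\theta=1$, decays at least linearly if $\theta\ge1/2$, and is $O(k^{-1/(1-2\theta)})$ if $\theta<1/2$.

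## 3. Main Results

The proofs appear in the supplementary materials after the references.

### 3.1 Convergence Analysis of APGnc

**Theorem 1.** *Let Assumption 1 hold and let $F$ have exponent $\theta\ge1/4$. Put $\gamma=1/(1-2\theta)$ if $\theta<5/12$, and take any $\gamma\in(2,6)$ otherwise. Then the APGnc iterates satisfy:*

1. *$\|\mathbf x_k-\mathbf x_{k-1}\|=O(k^{-\gamma/2})$.*
2. *If $\theta>1/4$, they have finite length and $\|\mathbf x_k-\mathbf x^*\|=O(k^{1-\gamma/2})$ for some $\mathbf x^*\in S$.*

At $\theta=1/4$ the bound on the steps is $O(1/k)$, which just fails to be summable. Our main result shows that convergence itself fails there.

Write $\mathbf x=(u,z,w)$ and $\delta=(|u|-1)_+$, and define
$$f(\mathbf x)=\tfrac14\delta^4+\tfrac13|z|^3+\tfrac13(\delta^8+w-z)_+^3,\qquad C=\{|z|\le1,\ \delta^{400}\le w\le1\}.\tag{3}$$
Let $g$ be the indicator of the compact convex set $C$. To make $\nabla f$ globally Lipschitz, continue each power in $f$ by its tangent line beyond the argument $3$. This preserves convexity and semi-algebraicity and changes nothing on $C$.

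**Theorem 2.** *Problem (3) has exponent $\theta=1/4$ and solution set $S=[-1,1]\times\{(0,0)\}$. For every $\eta\in(0,1/L)$ there is $\mathbf x_0\in C$ such that the set of limit points of APGnc is all of $S$.*

The run alternates between waiting and flying. While waiting, it slides along the curved boundary $w=\delta^{400}$ near one end of $S$. Every extrapolation is infeasible, but the counter $k$ grows, so the damping $1-\beta_k$ weakens.

Once $\delta^8$ falls below $z$, the last term of $f$ stops pressing the iterate against the boundary. The damping is now weak enough for momentum to carry it across $S$. During this flight the slow decrease of $z$ makes every test succeed. The iterate lands just beyond the other end and waits again.

### 3.2 APGnc with Adaptive Momentum

APGnc$^+$ needs no waiting phase, because a few acceptances remove its damping altogether.

**Theorem 3.** *Let $p>2$, $g=0$ and*
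$$f(u,z)=\tfrac1p(|u|-1)_+^p+\tfrac1p|z|^p,$$
*with the powers continued by their tangent lines beyond $1$. This problem has exponent $1/p$. For all $\eta\in(0,1/L)$ and $\beta_1,t\in(0,1)$, some APGnc$^+$ run has both $(1,0)$ and $(-1,0)$ as limit points.*

For $p=3$, APGnc converges from every initial point by Theorem 1. Adapting the momentum can therefore lose convergence even without a nonsmooth term. The next theorem gives the exact threshold.

**Theorem 4.** *Fix $\eta>0$ and $\beta_1,t\in(0,1)$.*

1. *Under Assumption 1 with $\theta=1$, the APGnc$^+$ iterates are eventually constant.*
2. *For every $\theta\in(0,1)$ there is a coercive convex $g:\mathbb R^3\to\mathbb R$ with exponent $\theta$ such that APGnc$^+$, with $f=0$ and a suitable $\mathbf x_0$, does not converge.*

By (2), the run in part 2 satisfies $r_{k+1}=O(r_k^{1/(2-2\theta)})$. Its function values can thus converge with arbitrarily high order.

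## 4. Conclusion

On convex problems, a KŁ exponent guarantees convergence of the APGnc iterates exactly when $\theta>1/4$, and of the APGnc$^+$ iterates exactly when $\theta=1$. Semi-algebraicity is insufficient for either method.

These are worst-case results in exact arithmetic, so we report no experiments. The initial points are specially chosen, and we do not claim that they form a set of positive measure. We leave open whether APGnc can fail on a convex problem with $g=0$, and whether Theorem 4 has semi-algebraic examples with $\theta\ge1/2$.

# Supplementary Materials

Throughout, $\pi_k=k(k+1)(k+2)$, so that $k/(k+3)=\pi_k/\pi_{k+1}$. A run is *at rest* at time $K$ if $\mathbf y_{K+1}=\mathbf x_K$.

## A. Proof of Theorem 1

The proximal gradient inequality (Beck & Teboulle, 2009, Lemma 2.3) states that, for every $\mathbf x$,
$$F(\mathbf x_{k+1})+\tfrac1{2\eta}\|\mathbf x_{k+1}-\mathbf x\|^2\le F(\mathbf x)+\tfrac1{2\eta}\|\mathbf y_{k+1}-\mathbf x\|^2 .$$
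Take $\mathbf x=\mathbf x_k$ and use the usual energy $E_k=r_k+\frac1{2\eta}\|\mathbf x_k-\mathbf x_{k-1}\|^2$. For either outcome of the test, $E_{k+1}\le r_k+\beta_k^2(E_k-r_k)$. Therefore
$$\pi_{k+1}^2E_{k+1}\le\pi_k^2E_k+(\pi_{k+1}^2-\pi_k^2)r_k .$$
By Section 2 the last term is $O(k^{5-\gamma})$. Since $\gamma<6$, summation gives $E_k=O(k^{-\gamma})$, which proves part 1. If $\theta>1/4$, then $\gamma>2$, and part 2 follows by summing the steps. ∎

## B. Proof of Theorem 2

On $C$ we have $\delta\le(4F)^{1/4}$, $|z|\le(3F)^{1/3}$ and
$$0\le w\le(\delta^8+w-z)_++|z|\le2(3F)^{1/3}.$$
This identifies $S$ and gives (1) with $\theta=1/4$. At a point with $\delta=2.9$ and $\delta^8+w-z=1$, we have $\partial_u^2f\ge2(8\delta^7)^2>10^7$. It therefore suffices to treat $\eta\le10^{-7}$.

Below, all constants depend only on $\eta$, and $K$ is a sufficiently large integer. Put
$$A=(16\eta K)^{-1/2},\qquad I_K=\mathbb Z\cap[K^{7/4},K^{9/4}].$$
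Let $T(\mathbf y)$ be the projection of $\mathbf y-\eta\nabla f(\mathbf y)$ onto $C$. Let $R$ be the reflection $u\mapsto-u$, which preserves the problem.

**Lemma 1.** *If $\mathbf x_{k-1},\mathbf x_k\in C$, $w_k=\delta_k^{400}>0$ and $(u_{k-1},w_{k-1})\ne(u_k,w_k)$, then step $k$ is rejected.*

*Proof.* The point $(u_k,w_k)$ is an extreme point of the planar convex set $\{w\ge\delta^{400}\}$. Since $\mathbf x_k$ lies strictly between $\mathbf x_{k-1}$ and $\mathbf v_k$, it follows that $\mathbf v_k\notin C$. ∎

### B.1 Two scalar recursions

For $a\ge0$ and $q>1$, set $\bar b_K=b_K=a$ and
$$\bar b_k=b_{k-1}-\eta(b_{k-1})_+^q,\qquad b_k=\bar b_k+\beta_k(\bar b_k-\bar b_{k-1})\qquad(k>K).\tag{4}$$
Induction gives $\pi_k(\bar b_{k-1}-\bar b_k)=\eta\sum_{j=K}^{k-1}\pi_{j+1}(b_j)_+^q$. Hence
$$b_{k-1}\ \ge\ \bar b_k\ \ge\ b_k+\eta a^q\,\pi_{K+1}/\pi_{k+1},\tag{5}$$
and
$$b_k=a-\eta\sum_{j=K}^{k-1}W_{kj}(b_j)_+^q,\qquad W_{kj}=\sum_{i=j+1}^{k+1}\frac{\pi_{j+1}}{\pi_i}=\frac{j+3}2\left(1-\frac{(j+1)(j+2)}{(k+2)(k+3)}\right).\tag{6}$$
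These formulas show that $\frac{(j+3)(k-j+1)}{2(k+3)}\le W_{kj}\le k-j+1$. With $m=k-K$, we obtain
$$m^2/32\le\sum_{j=K}^{k-1}W_{kj}\le2m^2,\tag{7}$$
where the lower bound uses only the terms with $k-j\le\lceil m/2\rceil$.

For the rest of Section B, $b_k(a),\bar b_k(a)$ denote the solution with $q=3$. We write $\zeta_k(z),\bar\zeta_k(z)$ for the solution with $q=2$ and initial value $z$.

**Lemma 2.** *There is $c_0>0$ such that, for all $n\in I_K$:*

1. *$b_n(A)<-3$.*
2. *If $0\le a\le A$ and $b_n(a)\le-2$, then $a\ge c_0K^{-1/2}$ and $b_{2K}(a)<0$.*

*Proof.* Let $0<a\le A$. For $K\le j\le K+2\sqrt K$, (6) and (7) give $b_j\ge a/2$ and $W_{2K,j}\ge K/3$. Thus
$$b_{2K}(a)\le a-\eta a^3K^{3/2}/12.\tag{8}$$
At $a=A$, the subtracted term is $1/(768\sqrt\eta)>4$. Since $b_k$ decreases in $k$, part 1 follows.

Monotonicity in $k$, together with (6) and (7), also gives $(b_{K+m})_+^3\le\min\{a^3,32a/(\eta m^2)\}$. Using $W_{nj}\le(j+3)/2$, we get
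$$a-b_n\le\frac\eta2\sum_{m=0}^{n}(K+m+3)\min\Big\{a^3,\frac{32a}{\eta m^2}\Big\}=O(Ka^2+a\log K).$$
As $A\log K\to0$, the inequality $b_n\le-2$ forces $a\ge c_0K^{-1/2}$. Then (8) gives $b_{2K}\le A-\eta c_0^3/12<0$. ∎

**Lemma 3.** *There is $\tau_*>0$ such that, for all $n\in I_K$ and $Z\in[0,K^{-9}]$, the equation $\zeta_n(z)=Z$ has a solution*
$$z=\frac{\tau_*^2}{\eta n^2}\big(1+O(K^{-3/2})\big).$$

*Proof.* We compare (6) with the limiting equation of Su et al. (2016), which here is a Lane–Emden equation. In integral form it reads
$$\rho(\tau)=1-\int_0^\tau\Gamma(\tau,s)\rho(s)_+^2\,ds,\qquad\Gamma(\tau,s)=\frac s2\Big(1-\frac{s^2}{\tau^2}\Big).$$
The nonlinearity is bounded and Lipschitz on $(-\infty,1]$, so there is a unique global continuous solution. For $\tau>0$ it satisfies $\rho'=-M/\tau^3<0$, where $M(\tau)=\int_0^\tau s^3\rho(s)_+^2ds$.

A classical argument shows that $\rho$ vanishes. If it stayed positive, then $\rho(\tau)\ge\int_\tau^\infty M(s)s^{-3}ds\ge M(\tau)/(2\tau^2)$. This would give $(1/M)'\le-1/(4\tau)$, contradicting $M>0$. So $\rho$ has a simple zero $\tau_*$.

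For $\tau\in[\tau_*/2,2\tau_*]$, set $h=\tau/n$ and $z=h^2/\eta$. By (6), the numbers $\rho_k=\zeta_k(z)/z$ satisfy
$$\rho_k=1-h\sum_{j=K}^{k-1}hW_{kj}(\rho_j)_+^2,\qquad hW_{kj}=\Gamma(kh,jh)+O(h).$$
The function $\Gamma(kh,\cdot)$ is $1$-Lipschitz on $[0,kh]$, and the integral over $[0,Kh]$ is $O(K^2h^2)$. Hence the values $\rho(kh)$ satisfy the same recursion with error $O(h+K^2h^2)=O(K^{-3/2})$ for $K\le k\le n$.

Since $hW_{kj}$ and $nh$ are bounded, the discrete Gronwall inequality yields $\rho_n=\rho(\tau)+O(K^{-3/2})$, uniformly in $\tau$. Also $Z/z=O(K^{-9/2})$. The intermediate value theorem now gives a solution with $\tau=\tau_*+O(K^{-3/2})$. ∎

### B.2 Flying and waiting

Call $(1+a,z,w)$ a *$K$-launch point* if
$$c_0K^{-1/2}\le a\le A,\qquad a^8+\eta a^{10}\le z\le a^8+2\eta a^{10},\qquad w=a^{400}.$$
Such points exist, because Lemma 2 implies $A\ge c_0K^{-1/2}$.

**Lemma 4 (Flight).** *For each $n\in I_K$, let $D_n,Z_n:[0,A^{400}]\to[0,K^{-9}]$ be continuous. There are $n\in I_K$ and a $K$-launch point $(1+a,z,w)$ such that a run at rest there at time $K$ satisfies*
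$$F(\mathbf v_k)\le F(\mathbf x_k)-K^{-34}\quad(K<k\le n),\qquad\mathbf v_n=(-1-D_n(w),\,Z_n(w),\,w).$$

*Proof.* **Choice of the point.** Let $a(n)$ be the smallest solution in $[0,A]$ of
$$b_n(a)=-2-D_n(a^{400}).$$
It exists by Lemma 2 and $b_n(0)=0$, and it is at least $c_0K^{-1/2}$. For such $a$ and $k\le K^{9/4}$, the last term of (5) is at least a constant times $K^{-21/4}$, and so exceeds $K^{-9}$. This has two consequences:

- At $a=a(n)$ we have $\bar b_n>-2$.
- If $n+1\in I_K$, then $b_{n+1}(a(n))<-2-K^{-9}$, so $a(n+1)\le a(n)$.

Let $z(n)$ be given by Lemma 3 with $Z=Z_n(a(n)^{400})$. Put $U(n)=a(n)^8+2\eta a(n)^{10}$, which is nonincreasing and of order $K^{-4}$. At the two ends of $I_K$, $z(n)$ has order $K^{-7/2}$ and $K^{-9/2}$, respectively. So there is a first $n\in I_K$ with $z(n)\le U(n)$, and $n-1\in I_K$. Lemma 3 gives
$$z(n)\ge(1-O(K^{-3/2}))\,z(n-1)\ge(1-O(K^{-3/2}))\,U(n)\ge a(n)^8+\eta a(n)^{10},$$
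because $a(n)^2\asymp K^{-1}$. Thus $a=a(n)$, $z=z(n)$ and $w=a^{400}$ define a launch point. Moreover $z\asymp K^{-4}$, so $n\asymp K^2$.

**Verification of the run.** We have $\zeta_n\ge0$, and (5) gives a constant $c_1>0$ with
$$\zeta_{k-1}\ge\bar\zeta_k\ge\zeta_k+c_1K^{-11}\qquad(K<k\le n).$$
Next,
$$(b_k)_+^8+w\le\zeta_k\qquad(K\le k<n).\tag{9}$$
For $k\le2K$, this follows from $\zeta_k\ge z-2\eta z^2K^2=z-O(K^{-6})$ and $z-a^8\asymp K^{-5}$. For $2K<k<n$, it follows from $b_k<0$ and $\zeta_k\ge c_1K^{-11}>w$.

We show inductively that $\mathbf x_k=(1+\bar b_k,\bar\zeta_k,w)$ and $\mathbf y_{k+1}=(1+b_k,\zeta_k,w)$ for $K\le k\le n$. All these points have $\delta\le a$, so they lie in $C$.

Let $K<k\le n$. By (9), the last term of $f$ and its gradient vanish at $\mathbf y_k$. Since $b_{k-1}>-2$, the gradient step and the extrapolation are exactly (4). From $\mathbf x_k$ to $\mathbf v_k$, the term $|z|^3/3$ decreases by at least $c_1^3K^{-33}/3$. The other two terms do not increase if $k<n$, and are $O(K^{-36})$ at $\mathbf v_n$. Thus step $k$ is accepted with the stated margin, which completes the induction. ∎

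**Lemma 5 (Wait).** *Let $\mathbf X_K$ be a $K$-launch point with first coordinate $1+a$. For $0\le k<K$ there are points and continuous curves*
$$\mathbf X_k=(1+\delta_k,z_k,\delta_k^{400}),\qquad\mathbf Y_k(w)=(1+D_k(w),Z_k(w),w),\quad0\le w\le a^{21},$$
*such that $T(\mathbf X_k)=T(\mathbf Y_k(w))=\mathbf X_{k+1}$. They satisfy $\delta_k,D_k\in[a,2a]$, $z_k,Z_k\in[a^8/2,2a^8]$ and $\delta_k-\delta_{k+1}\ge\eta a^3/2$.*

*Proof.* We work backwards. Suppose $\mathbf X_{k+1}=(1+\hat\delta,\hat z,\hat\delta^{400})$ satisfies the stated bounds. We seek a preimage $\mathbf y=(1+\delta,z,w)$, where $w$ is either $\delta^{400}$ or a parameter in $[0,a^{21}]$. Put
$$e=\delta^8+w-z,\qquad\nu=\hat\delta^{400}-w+\eta e^2,$$
and consider the equations
$$\delta=\hat\delta+\eta\delta^3+8\eta\delta^7e^2+400\nu\hat\delta^{399},\qquad z=\hat z+\eta z^2-\eta e^2.\tag{10}$$
On the box $\eta\hat\delta^3/2\le\delta-\hat\delta\le2\eta\hat\delta^3$, $|z-\hat z|\le a^{15}$, we have $e=O(a^8)$ and $\nu=O(a^{16})$. The right side of (10) therefore maps the box into itself, with Lipschitz constant $O(a^2)$. It has a unique fixed point, which depends continuously on the parameter $w$.

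Over at most $K$ backward steps, $\delta$ increases by at most $16\eta Ka^3\le a$, and $z$ changes by at most $Ka^{15}=O(a^{13})$. So the stated bounds persist.

Each backward step increases $\delta^8-z$ by at least $4\eta a^{10}-a^{15}\ge3\eta a^{10}$. At $\mathbf X_K$ this quantity is at least $-2\eta a^{10}$. Hence every fixed point above has $e\ge\eta a^{10}$ and $\nu\ge\eta^3a^{20}-a^{21}>0$. As $e,z>0$, equations (10) and the definition of $\nu$ say that
$$\mathbf y-\eta\nabla f(\mathbf y)-\mathbf X_{k+1}=\nu\,(400\hat\delta^{399},0,-1).$$
The right side is an outward normal to $C$ at $\mathbf X_{k+1}$, so $T(\mathbf y)=\mathbf X_{k+1}$. ∎

### B.3 Infinitely many crossings

Take $K_0$ large and $K_{j+1}=K_j^{19}$. Fix $J$ and any $K_J$-launch point $\mathbf p_J$. We construct $K_j$-launch points $\mathbf p_j$ for $j=J-1,\dots,0$.

Write $K=K_j$. The first coordinate of $\mathbf p_{j+1}$ is $1+a'$ with $a'\asymp K^{-19/2}$. Hence
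$$2a'\le K^{-9},\qquad A^{400}=O(K^{-200})\le(a')^{21}.$$
Apply Lemma 5 at time $K_{j+1}$ to $\mathbf p_{j+1}$. By these inequalities, its functions $D_n,Z_n$ for $n\in I_K$ are admissible in Lemma 4. That lemma gives $\mathbf p_j$ and $n_j\in I_K$.

A run at rest at $\mathbf p_j$ at time $K_j$ accepts every step up to $n_j$ and has $\mathbf v_{n_j}=R\mathbf Y_{n_j}(w)$. Thus $\mathbf x_{n_j+1}=R\mathbf X_{n_j+1}$. In this step the third coordinate drops from order $K^{-200}$ to at most $K^{-3600}$. By Lemmas 1 and 5, all steps $n_j<k\le K_{j+1}$ are rejected, and the run is at rest at $R\mathbf p_{j+1}$ at time $K_{j+1}$.

Finally, apply Lemma 5 to $\mathbf p_0$ and start at the resulting $\mathbf X_0\in C$. By symmetry, this run has $\mathbf x_{K_j}=R^j\mathbf p_j$ for all $j\le J$.

Now let $J\to\infty$. Along a diagonal subsequence, the initial points converge in $C$ and each $n_j$ is eventually constant. For fixed decisions, $\mathbf x_k$ and $\mathbf v_k$ depend continuously on $\mathbf x_0$.

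Each acceptance persists in the limit, because its margin $K_j^{-34}$ is independent of $J$ and $F$ is continuous on the closed set $C$. Each rejection persists by Lemma 1, because $\delta_k$ and the displacement of $(u,w)$ have positive lower bounds independent of $J$.

The limit is therefore an APGnc run for which every $R^j\mathbf x_{K_j}$ is a $K_j$-launch point. So both ends of $S$ are limit points. The steps tend to zero by Theorem 1, and all limit points lie in $S$. Hence the limit set is $S$. ∎

## C. Proof of Theorem 3

Near $S=[-1,1]\times\{0\}$ we have $\mathrm{dist}_S\le2(pF)^{1/p}$, which is (1).

**Claim.** *Fix a time $K\ge0$, a momentum $\beta_{K+1}\in(0,1]$ and $\varepsilon\in(0,1)$. There are $n>K$, $\varepsilon'>0$ and a compact set $Q\subset(1,1+\varepsilon)\times(0,\varepsilon)$ with the following properties. Every run at rest in $Q$ at time $K$ accepts steps $K+1,\dots,n$ and rejects step $n+1$. The resulting points $\mathbf x_{n+1}$ cover $(-1-\varepsilon',-1)\times(0,\varepsilon')$.*

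To prove this, define $b_k(a)$ by (4) with $q=p-1$ and the momenta produced by consecutive acceptances. These momenta eventually equal $1$. For $a>0$, the decrements $\bar b_{k-1}-\bar b_k$ are thus positive and eventually nondecreasing, so $b_{k-1}\ge\bar b_k>b_k\to-\infty$. For fixed $k$ and small $a>0$, we have $b_k(a)=a-O(a^{p-1})>0$.

Choose $n$ with $b_n(\varepsilon/2)<-2$, and set
$$a_*=\inf\{a>0:b_n(a)<-2\},\qquad z_*=\min\{z>0:b_n(z)=0\}.$$
Both lie in $(0,\varepsilon/2]$, and $b_n(a_*)=-2$.

Start at rest at $(1+a_*,z_*)$. Up to step $n$, the first term of $f$ never increases and each extrapolation strictly decreases the second. All these steps are accepted, and $\mathbf v_n=\mathbf x_{n+1}=(-1,0)$. The second coordinate of $\mathbf v_{n+1}$ is negative, so $F(\mathbf v_{n+1})>F(\mathbf x_{n+1})$.

These strict inequalities persist for $(1+a,z)$ in a small closed square $Q$ centered at $(1+a_*,z_*)$. So do $b_k(a)>-2$ and $b_k(z)>0$ for $k<n$. Thus $\mathbf v_n=(1+b_n(a),b_n(z))$ on $Q$.

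By the definitions of $a_*,z_*$ and the intermediate value theorem, these points cover some square $(-1-\varepsilon'',-1)\times(0,\varepsilon'')$. The next gradient step acts on $-1-u$ and on $z$ by $s\mapsto s-\eta s^{p-1}$, which fixes $0$ and is strictly increasing near it. This proves the claim.

Apply the claim repeatedly from $K=0$, reflecting $u$ each time and letting $\varepsilon\to0$. We obtain times $K_j$ and compact sets $Q_j$ approaching $((-1)^j,0)$, with $Q_{j+1}$ contained in the image of $Q_j$ under the continuous map $\mathbf x_{K_j}\mapsto\mathbf x_{K_{j+1}}$. The sets
$$\{\mathbf x_0:\mathbf x_{K_j}\in Q_j\text{ for all }j\le J\}$$
are nonempty, compact and nested. Any point in their intersection proves the theorem. ∎

## D. Proof of Theorem 4

If $\theta=1$, some $\mathbf x_k$ is a minimizer. Step $k$ is then rejected and the run stays there. This proves part 1.

For part 2 we may take $\eta=1$, since dividing $g$ by $\eta$ does not affect the test. We prescribe a run close to an infinite polygonal path and then construct $g$ by convex interpolation with affine minorants (see, e.g., Taylor et al., 2017).

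### D.1 The path

For $j\ge0$, let $\tau_j=10^{-j-1}$ and
$$\mathbf Q_j=\big((-1)^j(1-\tau_j^2/4),\ \tau_j,\ \tau_j^2\big),\qquad\mathbf m_j=(0,\ \tau_j+\tau_{j+1},\ -1).$$
The path joins $\mathbf Q_0,\mathbf Q_1,\dots$ in order. Let $\mathbf e_j$ be the unit vector along $\mathbf Q_{j+1}-\mathbf Q_j$, so that $\mathbf e_j\perp\mathbf m_j$. Let $V$ be the compact set consisting of the vertices and $(\pm1,0,0)$. For $\mathbf Q\in V$, we claim that
$$\langle\mathbf m_j,\mathbf Q-\mathbf Q_j\rangle<0\ \ (\mathbf Q\ne\mathbf Q_j,\mathbf Q_{j+1}),\qquad\langle\mathbf e_j,\mathbf Q-\mathbf Q_j\rangle>0\ \ (\mathbf Q\ne\mathbf Q_j).\tag{11}$$

Let $\tau$ be the second coordinate of $\mathbf Q$. The first inner product equals $-(\tau-\tau_j)(\tau-\tau_{j+1})<0$.

For the second, consider $\langle\mathbf Q_{j+1}-\mathbf Q_j,\mathbf Q-\mathbf Q_j\rangle$. It exceeds $3$ if the first coordinates of $\mathbf Q$ and $\mathbf Q_j$ have opposite signs. Otherwise it equals
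$$(\tau-\tau_j)\Big[\tfrac\lambda4(\tau+\tau_j)-0.9\,\tau_j\big(1+1.1\,\tau_j(\tau+\tau_j)\big)\Big]$$
with $\lambda\in[1.99,2]$. Here either $\tau\le\tau_j/100$ and both factors are negative, or $\tau\ge100\tau_j$ and both are positive.

Let $\mathbf G=(\mathbf Q_0+\mathbf Q_1+\mathbf Q_2)/3$. For every $j$, both strict inequalities in (11) hold at $\mathbf G$. They consequently hold on every half-open segment $(\mathbf X,\mathbf G]$ with $\mathbf X$ on the path.

### D.2 The data

We choose points $\mathbf X_0=\mathbf Q_0,\mathbf X_1,\dots$ that advance along the path and visit every vertex, with at least three steps per edge. Call $k$ a *turn* if $\mathbf X_k$ is a vertex, and a *start* if $k-1$ is a turn.

The planned run rejects exactly at the turns $k\ge1$. This determines the momenta, and $\beta_k\ge t\beta_1$ because every rejection is followed by an acceptance. Set
$$\mathbf X_{k+1}=\begin{cases}\mathbf Q_j+2\rho_k\mathbf e_j&\text{if }\mathbf X_k=\mathbf Q_j,\\ \mathbf X_k+\beta_k(\mathbf X_k-\mathbf X_{k-1})&\text{if }k\text{ is not a turn}.\end{cases}$$
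Consecutive acceptances eventually give momentum $1$. So at a turn there are arbitrarily small $\rho_k>0$ for which the following points reach $\mathbf Q_{j+1}$ exactly. We use only such values.

Fix a small $\kappa>0$. Constants in $O(\cdot)$ below depend only on $t\beta_1$. At stage $k$, with $\mathbf X_k\in[\mathbf Q_j,\mathbf Q_{j+1})$, choose the following in order.

1. A unit vector $\mathbf n_k$. It is $-\mathbf e_j$ at turns and starts. Otherwise it is the normalization of $\mathbf m_j-\sigma_k\mathbf e_j$ for a small $\sigma_k>0$.
2. A number $\gamma_k$. Set $\gamma_0=\kappa$, $\gamma_k=2\rho_{k-1}$ at starts, and $\gamma_k=\kappa r_{k-1}$ otherwise.
3. A small $\rho_k>0$. It determines $r_k=\gamma_k\rho_k$, which will be the objective value, and the point $\mathbf P_k\in(\mathbf X_k,\mathbf G]$ with $\langle\mathbf n_k,\mathbf P_k-\mathbf X_k\rangle=-4\rho_k$.

Let $H_k$ be the closed convex hull of $\mathbf G,\mathbf P_0,\dots,\mathbf P_k$ and the path from $\mathbf X_{k+1}$ onwards. If $k\ge1$ is a turn, include $\mathbf X_{k-1}$ as well. With $r_{-1}=1$, we require
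$$\langle\mathbf n_k,\mathbf P-\mathbf X_k\rangle\le-2\rho_k\qquad(\mathbf P\in H_k),\tag{12}$$
$$\rho_k\le\kappa\gamma_k,\qquad r_k\le\kappa r_{k-1},\qquad\|\mathbf P_k-\mathbf X_k\|\le\gamma_k,\qquad(2\|\mathbf P_k-\mathbf X_k\|)^{1/\theta}\le r_k.\tag{13}$$
Conditions (13) hold for small $\rho_k$, because $\|\mathbf P_k-\mathbf X_k\|$ is proportional to $\rho_k$ and $1/\theta>1$. For (12) there are three cases.

- **Turns.** By (11) and compactness, for small $\rho_k$ the inner product is at most $-4\rho_k$ on $V\setminus\{\mathbf Q_j\}$, at $\mathbf G,\mathbf P_0,\dots,\mathbf P_k$, and at $\mathbf X_{k-1}$ if $k\ge1$. At $\mathbf X_{k+1}$ it equals $-2\rho_k$.
- **Starts.** The bound $-4\rho_{k-1}$ from the preceding turn makes the inner product negative on $V\setminus\{\mathbf Q_j\}$ and at $\mathbf G,\mathbf P_0,\dots,\mathbf P_{k-1}$. It is also negative at $\mathbf X_{k+1}$. Any sufficiently small $\rho_k$ works.
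- **Other indices.** The inner product is negative at $\mathbf X_{k+1}$ and $\mathbf Q_{j+1}$. For small $\sigma_k$, (11) makes it negative on $V\setminus\{\mathbf Q_j,\mathbf Q_{j+1}\}$ and at $\mathbf G,\mathbf P_0,\dots,\mathbf P_{k-1}$. Again any sufficiently small $\rho_k$ works.

### D.3 The run and the function

Define
$$\mathbf x_k=\begin{cases}\mathbf X_k&\text{if }k+2\text{ is a start},\\ \mathbf X_k-\gamma_{k+2}\mathbf n_{k+2}/\beta_{k+1}&\text{otherwise}.\end{cases}$$
Define $\mathbf v_k$ and $\mathbf y_k$ from these points and the planned decisions. Put $\mathbf s_0=\gamma_0\mathbf n_0$ and $\mathbf s_k=\mathbf y_k-\mathbf x_k$ for $k\ge1$. Substitution into the recursion for $\mathbf X_k$ gives
$$\mathbf x_k=\mathbf X_k+O(\kappa r_{k+1}),\qquad\mathbf s_k=\gamma_k\mathbf n_k+O(\kappa r_k).\tag{14}$$
In particular, $\mathbf v_k=\mathbf X_{k+1}+O(\kappa r_k)$ when $k$ is not a turn.

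Let $S$ be the closed convex hull of all the $\mathbf P_k$, and set
$$\ell_k(\mathbf x)=r_k+\langle\mathbf s_k,\mathbf x-\mathbf x_k\rangle,\qquad F=g=\max\Big\{\mathrm{dist}_S^{1/\theta},\ \sup_k\ell_k\Big\}.$$
This function is finite, convex and coercive. For small $\kappa$ we have two estimates.

**(a)** By (12) and (14), $\ell_k\le-r_k+O(\kappa r_k)<0$ within distance $O(\kappa r_k)$ of $H_k$. This covers $S\subset H_k$, all $\mathbf x_i$ with $i>k$, and all $\mathbf v_i$ with $i\ge k$ not a turn. It also covers $\mathbf x_{k-1}$ when $k\ge1$ is a turn.

**(b)** Let $i>k$. Unless $i=k+1$ is a start, (13) gives $r_i+\gamma_i=O(\kappa r_k)$, so $\ell_i\le r_k/2$ on the ball $\|\mathbf x\|\le2$. In the exceptional case $\mathbf s_{k+1}=\mathbf x_k-\mathbf x_{k+1}$, and
$$\ell_{k+1}(\mathbf x_k)=r_{k+1}+\|\mathbf s_{k+1}\|^2\le\kappa r_k+O(\rho_k^2)\le r_k/2 .$$

By (a), $F$ vanishes exactly on $S$. It satisfies (1) by construction, so it has exponent $\theta$.

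Since $\|\mathbf P_k-\mathbf X_k\|\ge4\rho_k\ge r_k$, (14) gives $\mathrm{dist}_S(\mathbf x_k)\le2\|\mathbf P_k-\mathbf X_k\|$. With (13), (a) and (b), this shows that $F(\mathbf x_k)=\ell_k(\mathbf x_k)=r_k$. Hence $\mathbf s_k\in\partial F(\mathbf x_k)$, that is, $\mathbf x_k=\mathrm{prox}_g(\mathbf y_k)$ for $k\ge1$.

It remains to check the decisions. If $k$ is not a turn, then
$$\mathrm{dist}_S(\mathbf v_k)\le\|\mathbf v_k-\mathbf X_{k+1}\|+\gamma_{k+1}=O(\kappa r_k).$$
By (a) and (b), $F(\mathbf v_k)\le r_k/2$, so the step is accepted. If $k\ge1$ is a turn, then $\ell_k(\mathbf x_{k-1})<0<\ell_k(\mathbf x_k)$. Hence $F(\mathbf v_k)\ge\ell_k(\mathbf v_k)>r_k$, and the step is rejected.

Thus $\{\mathbf x_k\}$ is the APGnc$^+$ run from $\mathbf x_0$. By (14), both $(1,0,0)$ and $(-1,0,0)$ are limit points. ∎
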